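# Feedback Halves the Number of Phases Needed for Very Smooth Lifetime Distributions with an Exponential Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Szász–Mirakyan estimator of a lifetime distribution is the law of the absorption time of a Markov chain without cycles. We find the asymptotically exact number of states, or phases, that an arbitrary Markov chain needs to approximate every member of a smoothness ellipsoid. The distributions considered are exponential after age $T$ and have densities bounded below up to that age. The Fourier weight of the ellipsoid grows faster than every power and has a slowly varying logarithm. If $L^2$-accuracy $\varepsilon$ corresponds to the bandwidth $\Omega$, the least number of phases is asymptotic to $T^2\Omega^2/(4\log(1/\varepsilon))$. Acyclic chains, which include all Coxian distributions and Erlang mixtures, need twice as many. For Sobolev balls, the same formulas hold up to factors that tend to one as the order of smoothness grows. In the infinitely smooth case, we obtain sharp thresholds for the number of phases with which an estimator can match the empirical distribution function in mean integrated squared error. The main tool is an asymptotically sharp inequality for the weakly damped eigenvalues of a Markov generator.

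*Keywords.* Distribution function estimation, Szász–Mirakyan operator, Phase-type distribution, Erlang mixture, Mean integrated squared error, Eigenvalues of Markov generators

## 1 Introduction

This paper asks how large a Markov model has to be in order to estimate a smooth lifetime distribution. Let $X_1,\dots,X_n$ be i.i.d. on $[0,\infty)$ with distribution function $F$, density $f$ and empirical distribution function (EDF) $F_n$. Building on work of Leblanc (2012) on Bernstein polynomials, Hanebeck and Klar (2021) introduced the Szász estimator

$$\hat F^S_{m,n}(x)=\sum_{k=0}^\infty F_n(k/m)V_{k,m}(x),\qquad V_{k,m}(x)=e^{-mx}\frac{(mx)^k}{k!}.$$

For smooth $F$, it has the limit law of the EDF when $m/\sqrt n\to\infty$, and it improves on the EDF at second order for suitable $m$ of order $n^{2/3}$. Lyu, Ouimet and Feng (2026) treat the multivariate case.

The Szász estimator is the average of the Erlang distributions with rate $m$ and shapes $\lceil mX_i\rceil$. It is therefore a *phase-type distribution*, the law of the absorption time of a finite Markov chain. Such estimates can be inserted directly into the matrix formulas of risk and queueing theory (Bladt 2005). The size of those matrices is the number of phases, here $\lceil m\max_iX_i\rceil$.

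The chain behind the Szász estimator passes through its states in series. Other acyclic chains give the Coxian distributions (Cumani 1982). General chains also allow *feedback*, that is, returns to earlier states. Feedback is needed for the exact representation of distributions whose Laplace transforms have nonreal poles (O'Cinneide 1990; Mocanu and Commault 1999; Horváth and Telek 2015). Its value for approximation is less clear. The least variable distribution with a given number of phases is the Erlang distribution, which is acyclic (Aldous and Shepp 1987). In numerical work, Coxian distributions often fit about as well as general ones of the same order (Asmussen, Nerman and Olsson 1996).

Upper bounds for approximation by Erlang mixtures are given by Sangüesa (2010) and Nguyen (2026). Lower bounds for general chains are harder, since the whole transition structure is free; see O'Cinneide (1999) and Commault and Mocanu (2003) for surveys. The classical tools are the variance bound above and the theorem of Dmitriev and Dynkin (1946), which restricts one eigenvalue at a time.

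We determine the number of phases, including its leading constant, for classes of very smooth distributions with an exponential tail. Among acyclic chains, a deconvolved Szász–Mirakyan operator is asymptotically optimal. A bank of short cycles reaches the same accuracy with half as many phases, and no Markov chain does better to leading order.

Section 2 defines the classes and the estimators. Section 3 states the main results, Section 4 compares the models, and Section 5 concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\operatorname{MISE}[\hat F]=\mathbb E\|\hat F-F\|^2$, without a weight function. The Laplace transform of a function $u$ on $\mathbb R$ is $\tilde u(z)=\int e^{-zx}u(x)\,dx$, so $\tilde u(i\omega)$ is its Fourier transform. The notation $a\sim b$ means $a/b\to1$.

## 2 Phase-Type Estimators

A *subgenerator* of order $N$ is an $N\times N$ matrix $Q$ with nonnegative off-diagonal entries and $q:=-Q\mathbf 1\ge0$. For invertible $Q$ and a probability row vector $\alpha$, the function $\alpha e^{xQ}q$ is a phase-type density. Let $\mathrm{PH}_N$ be the set of the corresponding distribution functions of order at most $N$. A subgenerator is *acyclic* if it is triangular for some ordering of the states.

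Smoothness is measured by a function $w$, which satisfies the following condition throughout.

**Assumption 1.** The function $w:[0,\infty)\to\mathbb R$ is strictly increasing and continuously differentiable, and

$$\lim_{\omega\to\infty}\frac{\omega w'(\omega)}{w(\omega)}=0,\qquad \beta:=\liminf_{\omega\to\infty}\omega w'(\omega)\in(3/2,\infty].$$

Put $\|H\|_w^2=\frac1{2\pi}\int|\tilde H(i\omega)|^2e^{2w(|\omega|)}d\omega$. Fix $T>0$ and let $F_0(x)=1-e^{-x}$. The class $\mathcal F$ consists of the distribution functions on $[0,\infty)$ of the form $F=F_0+H$, where $H:\mathbb R\to\mathbb R$ satisfies

$$\|H\|_w\le1,\qquad H(0)=0,\qquad H=0\text{ on }[T,\infty),\qquad F'(x)\ge\tfrac12e^{-x}\text{ for }x\ge0.$$

The choice $w(\omega)=\frac\beta2\log(1+\omega^2)$ gives a Sobolev ball of order $\beta$. The choice $w(\omega)=\log^p(1+\omega)$ with $p>1$ gives a class of infinitely differentiable functions, with $\beta=\infty$. Adding a constant to $w$ changes the radius.

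### 2.1 Basic Properties

We use two building blocks. The first is the series chain behind the Szász–Mirakyan operator. Note that

$$e^{zx}=\sum_{k=0}^\infty(1+z/m)^kV_{k,m}(x),\qquad z\in\mathbb C.\tag{1}$$

**Lemma 1.** *Let $m>1$ and $K\in\mathbb N$. There is an invertible acyclic subgenerator $Q$ of order $K+1$ with the following property. If $a_k\ge0$ for all $k$, and $a_k=a(1-1/m)^k$ for $k\ge K$, then $\sum_ka_kV_{k,m}(x)=\alpha e^{xQ}q$ for some $\alpha\ge0$.*

*Proof.* Take one phase of rate $1$ followed by $K$ phases of rate $m$. Starting in the later phases gives the densities $mV_{k,m}$, $k<K$. The sum over $k\ge K$ has Laplace transform $a\big(\frac{m-1}{m+z}\big)^K\frac1{1+z}$. It is thus a multiple of the density obtained by starting in the first phase. ∎

The second block is a version of the feedback Erlang block of Mocanu and Commault (1999).

**Lemma 2.** *Let $\gamma>1$ and $\omega>0$. There is an invertible subgenerator $Q$ of order at most $\pi\omega/(\gamma-1)+5$ such that every function*

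$$e^{-x}+\operatorname{Re}\big(\zeta e^{(-\gamma+i\omega)x}\big),\qquad|\zeta|\le\tfrac12,$$

*equals $\alpha e^{xQ}q$ for some $\alpha\ge0$.*

*Proof.* Let $\ell=\lceil\pi/\arctan((\gamma-1)/\omega)\rceil\ge3$. The bound on $\ell$ follows from $\arctan t\ge t/(1+t)$. On $\mathbb Z/\ell\mathbb Z$, let the generator $Q_0$ move one step forward at rate $\omega/\sin(2\pi/\ell)$, and jump to a uniformly chosen state at rate $\gamma-1-\omega\tan(\pi/\ell)\ge0$. Then $e_j=e^{2\pi ij/\ell}$ is an eigenvector with eigenvalue $1-\gamma+i\omega$.

The function in the lemma equals $\alpha^0e^{x(Q_0-I)}y$ for the nonnegative vectors

$$\alpha^0_j=\frac{1+2\operatorname{Re}(\zeta\bar e_j)}{\ell},\qquad y_j=1+\operatorname{Re}e_j.$$

Put $h=(I-Q_0)^{-1}y>0$ and $Q=\operatorname{diag}(h)^{-1}(Q_0-I)\operatorname{diag}(h)$. Then $q_j=y_j/h_j$, and we may take $\alpha_j=\alpha^0_jh_j$. ∎

For a fixed invertible subgenerator $Q$, let $\mathcal C_Q$ be the convex set of distribution functions obtained by varying $\alpha$. Define the estimator

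$$\hat F_Q=\operatorname*{argmin}_{G\in\mathcal C_Q}\|G-F_n\|.$$

Computing it is a quadratic program on the simplex.

**Lemma 3.** *Let $d=\|F_n-\hat F_Q\|$, and suppose that $\|F-G\|\le\varepsilon$ for some $G\in\mathcal C_Q$. Then*

$$\|\hat F_Q-F\|^2\le\|F_n-F\|^2-d^2+2d\varepsilon.$$

*Proof.* We have $\|F_n-F\|^2=d^2+\|\hat F_Q-F\|^2+2\langle F_n-\hat F_Q,\hat F_Q-F\rangle$. By convexity, $\langle F_n-\hat F_Q,\hat F_Q-G\rangle\ge0$. Hence the last term is at least $-2d\varepsilon$. ∎

## 3 Asymptotic Properties

### 3.1 The Least Number of Phases

Let $N(\varepsilon)$ be the least $N$ such that every $F\in\mathcal F$ satisfies $\|F-G\|\le\varepsilon$ for some $G\in\mathrm{PH}_N$. Define $N_{\rm ac}(\varepsilon)$ in the same way with acyclic subgenerators only. In both definitions, the subgenerator may depend on $F$. For small $\varepsilon$, define $L$ and the bandwidth $\Omega$ by

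$$L=\log(1/\varepsilon)=w(\Omega).$$

**Theorem 1.** *For every $\eta>0$ there is a finite $\beta_0(\eta)$ with the following property. If $\beta\ge\beta_0(\eta)$, then for all sufficiently small $\varepsilon$,*

$$\Big|\frac{4L}{T^2\Omega^2}N(\varepsilon)-1\Big|\le\eta,\qquad\Big|\frac{2L}{T^2\Omega^2}N_{\rm ac}(\varepsilon)-1\Big|\le\eta.$$

*Each upper bound is achieved by a single subgenerator, with only the initial vector depending on $F$. In particular, if $\beta=\infty$, then as $\varepsilon\to0$,*

$$N(\varepsilon)\sim\frac{T^2\Omega^2}{4\log(1/\varepsilon)},\qquad N_{\rm ac}(\varepsilon)\sim2N(\varepsilon).$$

The proof is in the Appendix.

### 3.2 Weakly Damped Eigenvalues

The Dmitriev–Dynkin theorem says that each eigenvalue $-\gamma+i\omega$ of a subgenerator of order $N\ge3$ satisfies $\gamma\ge|\omega|\tan(\pi/N)$; see also Kellogg (1972). One oscillation thus costs about $\pi\omega/\gamma$ states. For Theorem 1, we need to know how much can be saved when many oscillations share the same states.

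**Theorem 2.** *For all $\delta,\eta\in(0,1)$ there is $\theta>0$ with the following property. Let $Q$ be a subgenerator of any order $N$, and let $\Omega>0$. Let $-\gamma_j+i\omega_j$, $1\le j\le k$, be eigenvalues of $Q$, each listed at most as often as its algebraic multiplicity, with*

$$\delta\Omega\le\omega_j\le\Omega,\qquad\gamma_j\le\theta\Omega.$$

*Then*

$$\sum_{j=1}^k\omega_j\gamma_j\ge(1-\eta)\frac\pi N\Big(\sum_{j=1}^k\omega_j\Big)^2.\tag{2}$$

*Consequently, for every $\gamma>0$,*

$$\sum_{j=1}^k\omega_j(\gamma-\gamma_j)\le\frac{N\gamma^2}{4\pi(1-\eta)}.\tag{3}$$

The proof of (2) is in the Appendix. Inequality (3) follows by maximizing a quadratic function of $\sum_j\omega_j$.

The constant $\pi$ cannot be improved. For the eigenvalues $e^{2\pi ij/N}-1$, $1\le j\le k<N/2$, of a directed cycle, summing the sines gives

$$\sum_j\omega_j\gamma_j=\tan(\pi/N)\Big(\sum_j\omega_j\Big)^2.\tag{4}$$

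Asymptotic equality in (2) also holds for a disjoint union of long cycles whose first eigenvalues have a common real part. In its use of orthogonality, (2) resembles the inequalities of Lieb and Thirring (1976).

### 3.3 Matching the Empirical Distribution Function

The MISE of the EDF is $n^{-1}\int F(1-F)$, which is of order $1/n$ uniformly over $\mathcal F$. Define $\Omega_n$ and $N_n^*$ by

$$w(\Omega_n)=\tfrac12\log n,\qquad N_n^*=\frac{T^2\Omega_n^2}{2\log n}.$$

**Theorem 3.** *Let $\beta=\infty$ and $\eta\in(0,1)$.*

*(a) If the estimators $\hat F$ take values in $\mathrm{PH}_N$ with $N\le(1-\eta)N_n^*$, then $n\sup_{F\in\mathcal F}\operatorname{MISE}[\hat F]\to\infty$.*

*(b) For large $n$, there are subgenerators $Q=Q_n$ of order at most $(1+\eta)N_n^*$ such that, uniformly in $F\in\mathcal F$,*

$$\operatorname{MISE}[\hat F_Q]\le\operatorname{MISE}[F_n]+o(1/n).$$

*(c) If moreover $\omega w'(\omega)/\log\omega\to\infty$, then the estimators in (b) satisfy*

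$$\operatorname{MISE}[\hat F_Q]\le\operatorname{MISE}[F_n]-\frac{c}{nN_n^*}$$

*for some $c>0$, all large $n$ and all $F\in\mathcal F$.*

*For acyclic subgenerators, all three statements hold with $2N_n^*$ in place of $N_n^*$.*

*Proof.* Put $\varepsilon_\pm=\exp\{-w((1\pm\eta/4)\Omega_n)\}$. Since $\beta=\infty$, we have $n\varepsilon_-^2\to\infty$ and $n\varepsilon_+^2\to0$. Since $w$ is slowly varying, Theorem 1 gives $N(\varepsilon_\pm)\sim(1\pm\eta/4)^2N_n^*$.

In (a), some $F\in\mathcal F$ therefore has distance at least $\varepsilon_-$ from every possible estimate. For (b), take the subgenerator of Theorem 1 for accuracy $\varepsilon_+$, and use Lemma 3 with $2d\varepsilon_+-d^2\le\varepsilon_+^2$.

For (c), let $N$ be the order of $Q$. The span of the functions $\cos(\pi jx)\mathbb I(0\le x\le1)$, $1\le j\le2N$, contains $N$ orthonormal functions $\phi$ that are orthogonal to all differences of members of $\mathcal C_Q$. For each of them, $\langle\hat F_Q,\phi\rangle$ is not random. The function $\Phi(x)=\int_0^x\phi$ vanishes for $x\ge1$ and satisfies $\|\Phi\|\ge1/(2\pi N)$. As $f\ge e^{-2}/2$ on $[0,2]$,

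$$\mathbb E\langle F_n-\hat F_Q,\phi\rangle^2\ge n^{-1}\operatorname{Var}\Phi(X_1)\ge\frac{c}{nN^2}.$$

Bessel's inequality gives $\mathbb Ed^2\ge c/(nN)$. The extra assumption gives $n\varepsilon_+^2\le\Omega_n^{-3}=o(1/N)$. Now use Lemma 3 with $2d\varepsilon_+-d^2\le2\varepsilon_+^2-d^2/2$. The acyclic case is identical. ∎

## 4 Theoretical Comparison

Table 1 lists the number of phases needed to match the EDF on $\mathcal F$ when $\beta=\infty$. The first row reflects the bias $xf'(x)/(2m)+o(1/m)$ found by Hanebeck and Klar (2021).

**Table 1.** Number of phases needed to match the EDF.

| Estimator | Structure | Number of phases |
|---|---|---|
| Szász | series | of larger order than $n^{1/2}$ |
| Best acyclic | series | $\sim T^2\Omega_n^2/\log n$ |
| Best phase-type | short series and parallel cycles | $\sim T^2\Omega_n^2/(2\log n)$ |

Here $\Omega_n=n^{o(1)}$. For example, $w(\omega)=\log^p(1+\omega)$ gives $\Omega_n\sim\exp\{(\frac12\log n)^{1/p}\}$, and Theorem 3(c) applies when $p>2$.

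### 4.1 Some Observations

The factor two has a simple explanation. The finest details of $F$ have size about $e^{-L}$, so a chain may damp them by that factor before time $T$. A series of rate $m$ damps the frequency $\omega$ by about $e^{-\omega^2T/(2m)}$. To transmit the frequency $\Omega$, it needs $mT=T^2\Omega^2/(2L)$ phases. All lower frequencies are then transmitted more accurately than necessary.

Cycles avoid this waste. Each Fourier frequency $\omega=2\pi j/T$ receives its own cycle with damping rate $L/T$, which takes about $\pi\omega T/L$ states. The total is

$$\int_0^\Omega\frac{\pi\omega T}{L}\cdot\frac{T}{2\pi}\,d\omega=\frac{T^2\Omega^2}{4L}.$$

Theorem 2 shows that neither sharing states between cycles nor using their higher harmonics lowers this cost.

The gain also occurs at finite smoothness. For Sobolev balls of sufficiently large fixed order, Theorem 1 places $N_{\rm ac}(\varepsilon)/N(\varepsilon)$ in any prescribed neighbourhood of $2$ for all small $\varepsilon$.

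## 5 Conclusions

For the infinitely smooth classes considered here, we have found the exact leading term of the number of phases needed for approximation, and for estimation with the accuracy of the EDF. The series structure of the Szász estimator is optimal among acyclic chains, and feedback saves half of the phases.

These results are asymptotic and concern the worst case over $\mathcal F$. We have not determined the exact constant for a Sobolev ball of fixed order, for Gevrey classes, or for unknown tails. Identity (4) suggests that (2) may hold with the constant $\tan(\pi/N)$ for every set of eigenvalues in the upper half-plane. We have not proved this.

## Appendix

### Proof of Theorem 2

Let $(Y_t)_{t\in\mathbb R}$ be a stationary irreducible Markov chain on $N$ states, with generator $Q=(q_{xy})$ and stationary law $\mu$. Its Dirichlet form is

$$\mathcal E(u)=\tfrac12\sum_{x\ne y}\mu_xq_{xy}|u(y)-u(x)|^2=-\operatorname{Re}\langle Qu,u\rangle_\mu.$$

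Let $u_1,\dots,u_k$ be orthonormal in $L^2(\mu)$, and let $\omega_1,\dots,\omega_k\in[\delta,1]$. Put $U=(u_1,\dots,u_k)$, $D=\operatorname{diag}(\omega_j)$ and $v=U(Y_0)$. Orthonormality means that

$$\mathbb E|\langle U(Y_t),c\rangle|^2=|c|^2,\qquad c\in\mathbb C^k.\tag{5}$$

For $a\in\mathbb C^k$, write $M_r(a)=\langle D^ra,a\rangle$, and put $\Xi(a)=M_1(a)^2/M_3(a)$ if $a\ne0$. Given $\tau,\xi\in(0,1)$ and $R\ge1$, define

$$\Delta=\sup_{|t|\le R}|U(Y_t)-e^{itD}v|,\qquad\mathcal G=\{\Delta<\xi|v|\}.$$

On $\mathcal G$, the vector $U(Y_t)$ stays close to a deterministic rotation. Let $A_x$ be the event that $\mathcal G$ occurs and the state $x$ is visited during $[0,\tau]$. The first lemma bounds the contribution of a single state.

**Lemma 4.** *Given $\delta,\eta,\tau\in(0,1)$, there are $\xi\le\tau^2$ and $R\ge1$ such that, for every chain, every system $(u_j,\omega_j)$ as above and every state $x$,*

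$$\mathbb E[\Xi(v)\mathbb I_{A_x}]\le(1+\eta)\frac\tau{2\pi}.$$

*Proof.* Suppose not. Then there is a sequence of counterexamples with $\xi\to0$ and $R\to\infty$. We suppress its index.

Put $a=U(x)$. On $A_x$, we have $|a-e^{itD}v|<\xi|v|$ for some $t$. Hence $a\ne0$, and $\Xi(v)/\Xi(a)\to1$ uniformly on $A_x$. Define

$$\nu=|a|^{-2}\sum_j|a_j|^2\delta_{\omega_j},\qquad b=|a|^2\,\mathbb P(A_x)/\tau.$$

Passing to a subsequence, we may assume that $\nu$ converges weakly to a probability measure $\nu_*$ on $[\delta,1]$ and that $b\to b_*\in(0,\infty]$. The failure of the lemma gives

$$b_*\Big(\int\omega\,d\nu_*\Big)^2>\frac1{2\pi}\int\omega^3d\nu_*.\tag{6}$$

Let $P$ be the least $s>0$ with $\int e^{i\omega s}d\nu_*=1$, and let $P=\infty$ if there is none. Fix $0<2\rho<l<P$. Characteristic functions converge locally uniformly, so eventually

$$|e^{isD}a-a|>3\xi|a|\qquad\text{for }\rho\le s\le l.\tag{7}$$

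Let $\mathcal T$ be the random set of times $t$ with $Y_t=x$ and

$$|U(Y_{t+s})-e^{isD}a|\le3\xi|a|\qquad\text{for all }|s|\le l.$$

Once $\xi\le1/3$ and $R\ge l+\tau$, the occurrence of $A_x$ shifted by time $r$ implies that $\mathcal T$ meets $[r,r+\tau]$. By (7), no two points of $\mathcal T$ have a distance in $[\rho,l]$. So $\mathcal T$ splits into clusters of diameter at most $\rho$, separated by at least $l$. Each cluster accounts for a set of shifts $r$ of measure at most $\tau+\rho$.

Choose one point in each cluster. The intervals of length $l$ centred at these points do not overlap. On each of them, the integral of $|\langle U(Y_t),c\rangle|^2$ is at least

$$I=\int_{-l/2}^{l/2}\big(|\langle e^{isD}a,c\rangle|-3\xi|a||c|\big)_+^2ds.$$

Thus, on every path and for every $t_0>0$,

$$\int_{-l}^{t_0+\tau+l}|\langle U(Y_t),c\rangle|^2dt\ge\frac I{\tau+\rho}\,\operatorname{Leb}\{r\in[0,t_0]:A_x\text{ shifted by }r\text{ occurs}\}.$$

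Take expectations, use (5), and let $t_0\to\infty$. This gives $|c|^2\ge I\,\mathbb P(A_x)/(\tau+\rho)$.

Now take $c=h(D)a$ with $h$ real and continuous. Pass to the limit along the sequence, and then let $\rho\downarrow0$ and $l\uparrow P$. We obtain $b_*<\infty$ and

$$b_*\int_{-P/2}^{P/2}\Big|\int e^{i\omega s}h(\omega)\,d\nu_*\Big|^2ds\le\int h^2d\nu_*.\tag{8}$$

If $P=\infty$, then (8) and Plancherel's theorem give $2\pi b_*\,d\nu_*=r(\omega)\,d\omega$ with $0\le r\le1$. Hence

$$\Big(\int\omega r(\omega)\,d\omega\Big)^2=2\int\omega r(\omega)\int_0^\omega s\,r(s)\,ds\,d\omega\le\int\omega^3r(\omega)\,d\omega,$$

which contradicts (6).

If $P<\infty$, then $\nu_*$ is concentrated on the points $2\pi j/P$, $j\ge1$. By (8), the numbers $r_j=b_*P\,\nu_*(\{2\pi j/P\})$ lie in $[0,1]$. Hence

$$\Big(\sum_jjr_j\Big)^2=\sum_jjr_j\Big(jr_j+2\sum_{i<j}ir_i\Big)\le\sum_jj^3r_j,$$

which again contradicts (6). ∎

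The next lemma proves the inequality for approximate eigenfunctions. As in Aldous and Shepp (1987), the point is that a path through few states must make large jumps.

**Lemma 5.** *Given $\delta,\eta\in(0,1)$, there is $\theta_1>0$ such that, if $\|Qu_j-i\omega_ju_j\|_\mu\le\theta_1$ for all $j$, then*

$$\sum_j\omega_j\mathcal E(u_j)\ge(1-\eta)\frac\pi N\Big(\sum_j\omega_j\Big)^2.$$

*Proof.* Choose $\tau<\delta^3/2$ small, and take $\xi$ and $R$ from Lemma 4, applied with $\eta/2$. Let $\theta_1\le1$. The hypothesis gives $\mathcal E(u_j)\le\theta_1$.

By Dynkin's formula, $e^{-itD}U(Y_t)$ is the sum of a martingale and the integral of $e^{-itD}(QU-iDU)(Y_t)$. The expected quadratic variation of the martingale on $[-R,R]$ is $4R\sum_j\mathcal E(u_j)$. The integrand has second moment at most $k\theta_1^2$. Doob's inequality therefore gives $\mathbb E\Delta^2\le160R^2k\theta_1$. Outside $\mathcal G$, we have $M_1(v)\le|v|^2\le\Delta^2/\xi^2$. Since $\mathbb EM_1(v)=\sum_j\omega_j\ge\delta k$,

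$$\mathbb E[M_1(v)\mathbb I_{\mathcal G}]\ge\Big(1-\frac{160R^2\theta_1}{\delta\xi^2}\Big)\sum_j\omega_j.\tag{9}$$

Let $\ell$ be the number of distinct states visited during $[0,\tau]$. Let $S$ be the sum of $|D^{1/2}(U(Y_t)-U(Y_{t-}))|^2$ over the jumps in this interval, so that

$$\mathbb ES=2\tau\sum_j\omega_j\mathcal E(u_j).$$

Erasing loops leaves a path from $Y_0$ to $Y_\tau$ that consists of fewer than $\ell$ of these jumps. Hence $|D^{1/2}(U(Y_\tau)-v)|^2\le\ell S$.

On $\mathcal G$, put $y=iD^2v\,M_1(v)/M_3(v)$. Then

$$\langle iDv,y\rangle=M_1(v),\qquad|D^{-1/2}y|^2=\Xi(v),\qquad|y|\le\delta^{-2}|v|.$$

Also, $|U(Y_\tau)-v-i\tau Dv|\le2\tau^2|v|$ on $\mathcal G$. It follows that

$$\tau(1-2\tau\delta^{-3})M_1(v)\le\operatorname{Re}\langle U(Y_\tau)-v,y\rangle\le\big(S\,\ell\,\Xi(v)\big)^{1/2}.$$

We have $\ell\,\mathbb I_{\mathcal G}=\sum_x\mathbb I_{A_x}$. The Cauchy–Schwarz inequality and Lemma 4 now give

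$$(1-2\tau\delta^{-3})^2\big(\mathbb E[M_1(v)\mathbb I_{\mathcal G}]\big)^2\le\Big(1+\frac\eta2\Big)\frac N\pi\sum_j\omega_j\mathcal E(u_j).$$

Combine this with (9), choosing first $\tau$ and then $\theta_1$ small. ∎

*Proof of Theorem 2.* Eigenvalues depend continuously on the matrix. After decreasing $\delta$ and $\theta$ and enlarging $\Omega$, it therefore suffices to treat irreducible $Q$. Subtract its Perron eigenvalue, which is nonpositive, and conjugate by the diagonal matrix of its Perron vector. This produces a generator with the same $\omega_j$ and with no larger $\gamma_j$. By scaling, assume that $\Omega=1$.

Schur triangularization in $L^2(\mu)$ gives orthonormal functions $u_1,\dots,u_k$ that span an invariant subspace. On it, $Q$ has a triangular matrix $\Lambda$ with diagonal entries $-\gamma_j+i\omega_j$. In particular, $\mathcal E(u_j)=\gamma_j$.

Put $E=\Lambda-iD$. We use a finite-dimensional form of Matsaev's weak-type estimate (see Gohberg and Krein 1970), which can be proved directly. Since $E+E^*\le0$, we have $(a-E)^*(a-E)\ge a^2+E^*E$ for $a\in(0,1)$. Taking determinants gives

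$$\prod_j\big(1+s_j(E)^2/a^2\big)\le\prod_j(1+\gamma_j/a)^2\le e^{2k\theta/a},$$

where $s_j(E)$ are the singular values. So $|Ec|\le a|c|$ on a subspace $V$ of codimension at most $3k\theta/a$.

Split $[\delta,1]$ into at most $2/a$ intervals of length at most $a$. For each interval, take the span of the $u_j$ whose frequencies lie in it, intersect this span with $V$, and choose an orthonormal basis of the intersection. Assign to each basis function $u'$ the left endpoint $\omega'$ of the interval.

Together, these functions are orthonormal and satisfy $\|Qu'-i\omega'u'\|_\mu\le2a$. The trace of the nonnegative form $\mathcal E$ can only decrease on passing to a subspace. Therefore

$$\sum\omega'\mathcal E(u')\le\sum_j\omega_j\gamma_j,\qquad\sum\omega'\ge\sum_j\omega_j-k\Big(a+\frac{6\theta}{a^2}\Big).$$

Apply Lemma 5 with $\eta/2$, and recall that $\sum_j\omega_j\ge\delta k$. Choosing first $a$ and then $\theta$ small proves (2). ∎

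### Conventions for the Proof of Theorem 1

Fix $\eta\in(0,1/10)$, let $\beta\ge\beta_0$ with $\beta_0$ large in terms of $\eta$, and let $\varepsilon\to0$. It suffices to prove the four bounds up to factors $1+O(\eta)$ with an absolute implied constant. The constants $c$ and $C$ may depend on $\eta$, $T$ and $w$, whereas $C_\eta$ depends on $\eta$ only. All estimates are uniform in $F$ and in the chain.

Assumption 1 gives, for fixed $t>t'>0$ and small $\varepsilon$,

$$w(t\Omega)\sim L=\Omega^{o(1)},\qquad\log\Omega\le\frac{2L}{\beta_0},\qquad w(t\Omega)-w(t'\Omega)\ge\frac{\beta_0}2\log\frac t{t'}.\tag{10}$$

It also shows that $w(\omega)/\omega^2$ is eventually decreasing and that

$$w(\omega+\xi)\le w(\omega)+C+\xi^{1/3},\qquad\omega,\xi\ge0.\tag{11}$$

All cutoff functions below take values in $[0,1]$, have compact support, and are Gevrey of order $2$, that is, $|\psi^{(j)}|\le C^{j+1}j!^2$. If such a function vanishes to the right of $t$, repeated integration by parts gives

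$$|\tilde\psi(z)|\le C\exp\big(t|\operatorname{Re}z|-c|z|^{1/2}\big),\qquad\operatorname{Re}z\le0.\tag{12}$$

### Proof of the Lower Bounds in Theorem 1

**Step 1: a distribution that is hard to approximate.** Let $\Omega_1=(1-\eta)\Omega$, $T_0=(1-\eta/2)T$ and $a=e^{-w(\Omega_1)}\Omega^{-1/2}$. Take a cutoff $\chi$ supported in $[-\eta T/2,\eta T/2]$ with $\chi(0)=1$, and put

$$H(x)=a\,\chi(x-T_0)\frac{\sin(\Omega_1(x-T_0))}{\pi(x-T_0)}.$$

Then $H$ is supported in $[(1-\eta)T,T]$, $\|H\|^2\le a^2\Omega/\pi$, and

$$\tilde H(i\omega)=\frac{ae^{-i\omega T_0}}{2\pi}\int_{\omega-\Omega_1}^{\omega+\Omega_1}\tilde\chi(i\xi)\,d\xi.$$

By (11) and (12), $\|H\|_w^2\le1/\pi+o(1)$, and $|\tilde H(i\omega)|\ge a/2$ for $|\omega|\le(1-\eta)^2\Omega$. Also $|H'|\le Ca\Omega^2\to0$. Hence $F=F_0+H\in\mathcal F$.

Suppose that $G\in\mathrm{PH}_N$ has representation $(\alpha,Q)$ and satisfies $\|G-F\|\le\varepsilon$. Put

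$$g(z)=\alpha(z-Q)^{-1}q,\qquad\Theta(z)=\frac1z\Big(g(z)-\frac1{1+z}\Big).$$

For $\operatorname{Re}z\ge0$, we have $|g(z)|\le1$, and $\Theta$ is the Laplace transform of $G-F_0$ on $[0,\infty)$.

**Step 2: a convexity inequality.** Let $\varphi_0$ be a smooth probability density supported in $[\eta,(1-\eta)^2]$. It will be chosen below, depending only on $\eta$. Put $\varphi(\omega)=\varphi_0(\omega/\Omega)/\Omega$, and for a function $W$ of a complex variable write

$$\overline W(x)=\int W(x+i\omega)\varphi(\omega)\,d\omega.$$

Let $s$ be a large constant depending only on $\eta$, and set

$$\kappa=ae^{-s},\qquad\sigma=s/T,\qquad\gamma=2L/T,\qquad W_0=\log^+|\Theta/\kappa|.$$

By (10), if $\beta_0$ is large, then $\varepsilon\le\kappa\Omega^{1/2}$ and $\log(1/\kappa)\le(1+\eta)L$.

On the imaginary axis, Plancherel's theorem bounds the $\varphi$-average of $|\Theta-\tilde H|^2$ by $C_\eta\kappa^2$. Using $\log^+|\zeta+\zeta'|\ge\log^+|\zeta|-\log(1+|\zeta'|)$, we obtain

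$$\overline{W_0}(0)\ge s-C_\eta.\tag{13}$$

By the location of the support of $H$, we have $\|e^{-\sigma x}H\|\le e^{\eta s}\kappa\Omega^{1/2}$. So the $\varphi$-average of $|\Theta|^2$ on the line $\operatorname{Re}z=\sigma$ is at most $C_\eta e^{2\eta s}\kappa^2$. Jensen's inequality gives

$$\overline{W_0}(\sigma)\le\eta s+C_\eta.\tag{14}$$

Let $\mathcal R=\{z:-\gamma\le\operatorname{Re}z\le\sigma,\ \eta\Omega\le\operatorname{Im}z\le\Omega\}$. Suppose that $W$ is continuous in the upper half-plane and has three properties:

1. $|W|\le CL$ on $\mathcal R$.
2. $|W-W_0|$ is bounded by an absolute constant for $\operatorname{Re}z\ge0$.
3. $\nabla^2W\ge-2\pi\lambda$ as distributions in the upper half-plane, where $\lambda$ is a finite measure on $\{\operatorname{Re}z\le0\}$.

Since $\int|\varphi''|\le C\Omega^{-2}$, integration by parts in $\omega$ shows that

$$x\mapsto\overline W(x)+2\pi\int\varphi(\operatorname{Im}z)(\operatorname{Re}z-x)_+\,\lambda(dz)+CL\Omega^{-2}x^2$$

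is convex on $[-\gamma,\sigma]$. For large $s$, (13) and (14) give $\overline W(0)\ge0$ and $\overline W(0)-\overline W(\sigma)\ge(1-2\eta)s$. Compare the values of the convex function at $-\gamma$, $0$ and $\sigma$. As $L^3/\Omega^2\to0$, the result is

$$\overline W(-\gamma)+2\pi\int\varphi(\operatorname{Im}z)(\gamma+\operatorname{Re}z)_+\,\lambda(dz)\ge2(1-2\eta)L-o(1).\tag{15}$$

**Step 3: acyclic chains.** We may assume that $N\le T^2\Omega^2/L$. An acyclic chain visits each state at most once. So $g$ is a convex combination of products of at most $N$ factors $r/(r+z)$ with $r>0$. For $\operatorname{Re}z\ge-\gamma$ and $\operatorname{Im}z=\omega>0$, each factor has modulus at most $(1+\gamma^2/\omega^2)^{1/2}$. Therefore $W_0$ is subharmonic in the upper half-plane, and on $\mathcal R$,

$$0\le W_0\le\log(2/\kappa)+\frac{N\gamma^2}{2\omega^2}.$$

Apply (15) with $W=W_0$, $\lambda=0$, and $\varphi_0$ supported in $[1-3\eta,(1-\eta)^2]$. This gives

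$$\frac{N\gamma^2}{2(1-3\eta)^2\Omega^2}\ge(1-6\eta)L,$$

and hence $N\ge(1-O(\eta))T^2\Omega^2/(2L)$.

**Step 4: general chains.** We convert the size of $g$ into eigenvalues by restarting the chain with probability $p$ at absorption. Averaging over $p$ is a standard device of value distribution theory (see Hayman 1964).

For $0\le p\le1$, the matrix $Q_p=Q+p\,q\alpha$ is a subgenerator of order $N$, and

$$\det(z-Q_p)=\det(z-Q)\,(1-p\,g(z)).$$

Let $\lambda$ be the counting measure of the eigenvalues of $Q_p$, averaged over $p\in[0,1]$. Put

$$\Psi(\zeta)=\int_0^1\log|1-p\zeta|\,dp,\qquad W=W_0-\Psi(g).$$

The function $\Psi$ is continuous, and $\Psi(\zeta)-\log|\zeta|\to-1$ as $\zeta\to\infty$. So $\Psi(\zeta)-\log(1+|\zeta|)$ is bounded, property 2 holds, and $W$ extends continuously across the poles of $g$ in the upper half-plane.

On $\mathcal R$, we have $|\Theta|\le1+|g|\le4\Omega\max(1,|\Theta/\kappa|)$. Hence

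$$-\log(4\Omega)-C\le W\le\log(1/\kappa)+C,\tag{16}$$

which gives property 1. Finally,

$$W=\log\max\Big(|\det(z-Q)|,\ \frac{|\det(z-Q)\,\Theta(z)|}\kappa\Big)-\int_0^1\log|\det(z-Q_p)|\,dp.$$

The first term is subharmonic in the upper half-plane, and the integral has Laplacian $2\pi\lambda$. So property 3 holds.

Choose $\varphi_0$ with $\varphi_0(t)\le(2+O(\eta))t$. Since $\gamma/\Omega\to0$, Theorem 2 with $\delta=\eta$ applies to the eigenvalues of each $Q_p$ in $\mathcal R$. By (3), (15) and (16),

$$(1-6\eta)L\le2\pi\int\varphi(\operatorname{Im}z)(\gamma+\operatorname{Re}z)_+\,\lambda(dz)\le(1+O(\eta))\frac{N\gamma^2}{\Omega^2}.$$

With $\gamma=2L/T$, this gives $N\ge(1-O(\eta))T^2\Omega^2/(4L)$. ∎

### Proof of the Upper Bounds in Theorem 1

Let $F=F_0+H\in\mathcal F$, and put $T_1=(1+\eta)T$ and $T_2=(1+2\eta)T$. Take a cutoff $\psi$ that equals $1$ on $[0,T]$ and is supported in $[-\eta T,T_1]$. Then $\psi H=H$ on $[0,\infty)$. By (11), (12) and Young's inequality, $\|\psi H\|_w\le C$.

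For $0\le A<B\le\infty$, define

$$u_{A,B}(x)=\frac{\psi(x)}{2\pi}\int_{A\le|\xi|<B}\tilde H(i\xi)e^{i\xi x}d\xi.$$

Its norm in $L^2(\mathbb R)$ is at most $e^{-w(A)}$. For large $A$, its supremum is at most $CA^{1/2}e^{-w(A)}$. For finite $B$ and $-L^2\le\operatorname{Re}z\le0$, (12) gives

$$|\tilde u_{A,B}(z)|\le C\exp\Big(T_1L^2-c\operatorname{dist}\big(|\operatorname{Im}z|,[A,B]\big)^{1/2}\Big).\tag{17}$$

Call a function on $[0,\infty)$ *negligible* if its $L^2$ and supremum norms are $O(\varepsilon^{3/2})$.

From now on, $B=(1+\eta)\Omega$. We take $A=B$ for the acyclic construction and $A=\eta\Omega$ for the general one. In both cases, $w(A)\sim L$.

**Step 1: the frequencies below $A$.** Put $u=u_{0,A}$, $A'=(1+\eta)A$, and

$$m=\frac{T_2A'^2}{2(1-\eta)L},\qquad K=\lceil mT_2\rceil,\qquad c_k=\frac1{2\pi i}\int_{-L^2-iA'}^{-L^2+iA'}\tilde u(z)(1+z/m)^kdz.$$

The $c_k$ are real. By (1), $\sum_kc_kV_{k,m}$ is the truncated Laplace inversion integral of $u$. By (17), it differs from $u$ by a negligible function.

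We have $|1+z/m|^k\le\exp\{(k/m)(\operatorname{Re}z+|z|^2/(2m))\}$, and $|z|^2/(2m)\le CL$ on the contour. Together with (17), this gives $|c_k|\le\exp(-cL^2k/m)$ for $k\ge K$. We replace these coefficients by zero, which changes the sum by a negligible function.

We claim that, uniformly for $0\le k<K$,

$$m(c_{k+1}-c_k)=H'(k/m)+o(1).\tag{18}$$

Move the contour to the imaginary axis. By (17), the horizontal segments contribute $o(1)$, so

$$m(c_{k+1}-c_k)=\frac1{2\pi}\int_{-A'}^{A'}i\xi\,\tilde u(i\xi)(1+i\xi/m)^kd\xi+o(1).$$

For real $t$, we have $|\log(1+it)-it|\le t^2/2$. Hence the right side differs from $u'(k/m)$ by at most

$$\int_{-A'}^{A'}|\xi|\,|\tilde u(i\xi)|\big(e^{T_2\xi^2/(2m)}-1\big)d\xi+o(1).$$

Write $u=\psi H-u_{A,\infty}$. The transform of the second term is $O(e^{-w(A)})$, so it contributes $O(\Omega^2e^{(1-\eta)L-w(A)})=o(1)$. By the Cauchy–Schwarz inequality, the squared contribution of the first term is at most

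$$C\int_0^{A'}\xi^2e^{-2w(\xi)}\big(e^{T_2\xi^2/(2m)}-1\big)^2d\xi.$$

Since $w(\xi)/\xi^2$ is eventually decreasing and $w(A')\sim L$, we have $T_2\xi^2/(2m)\le(1-\eta/2)w(\xi)$ for $C\le\xi\le A'$. The function $\xi^2e^{-\eta w(\xi)}$ is integrable when $\beta_0$ is large. So the last integral tends to zero by dominated convergence. Finally, $u'=H'+o(1)$ uniformly on $[0,\infty)$, which proves (18).

**Step 2: the frequencies between $A$ and $B$.** This step is needed only in the general construction. Put $u=u_{A,B}$ and

$$\gamma=\frac{(1-\eta)L}{T_1},\qquad\omega_j=\frac{2\pi j}{T_1},\qquad z_j=-\gamma+i\omega_j,\qquad b_j=\frac{\tilde u(z_j)}{T_1}.$$

Poisson summation for $e^{\gamma x}u(x)$ gives

$$\sum_{l\in\mathbb Z}e^{-\gamma lT_1}u(x-lT_1)=\sum_{j\in\mathbb Z}b_je^{z_jx}.$$

For $x\ge0$, the terms with $l<0$ vanish. The terms with $l\ge1$ have a negligible sum, because $e^{-\gamma T_1-w(A)}=e^{-(2-\eta-o(1))L}$. By (17), the terms with $j=0$ or $|\omega_j|>(1+\eta)B$ also have a negligible sum. Thus, up to a negligible function,

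$$u(x)=2\sum_{j=1}^J\operatorname{Re}(b_je^{z_jx}),\qquad J=\Big\lfloor\frac{(1+\eta)BT_1}{2\pi}\Big\rfloor.$$

Moreover, $|b_j|\le Ce^{\gamma T_1-w(A)}=Ce^{-(\eta-o(1))L}$. By (10), $J|b_jz_j|\to0$ uniformly for $j\le J$. So Lemma 2 represents each of the functions

$$d_j(x)=\frac{e^{-x}}{4J}+2\operatorname{Re}(b_jz_je^{z_jx})$$

with at most $\pi\omega_j/(\gamma-1)+5$ phases.

**Step 3: assembling the chain.** Let

$$G_1(x)=F_0(x)+\sum_{k<K}c_kV_{k,m}(x)+2\sum_{j=1}^J\operatorname{Re}(b_je^{z_jx}),$$

where the last sum is omitted in the acyclic case. Up to a negligible function, $F-G_1=u_{B,\infty}$. By (10), $\|u_{B,\infty}\|\le\varepsilon/2$. Since $F(0)=0$, we also have $|G_1(0)|\le C\Omega^{1/2}\varepsilon$.

Replace $c_0$ by $c_0-G_1(0)$, and call the resulting function $G$. As $V_{0,m}(x)=e^{-mx}$ and $m/\Omega\to\infty$, this changes the function by $o(\varepsilon)$ in norm. As $m\,G_1(0)\to0$, it preserves (18). Thus $G(0)=0$, $G(\infty)=1$ and $\|G-F\|\le\varepsilon$.

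In the general construction, (1) with $z=-1$ gives

$$G'=\sum_{k=0}^\infty\Big[\tfrac34(1-1/m)^k+m(c_{k+1}-c_k)\Big]V_{k,m}+\sum_{j=1}^Jd_j.$$

In the acyclic construction, the last sum is absent and $\frac34$ is replaced by $1$. For $k<K$, (18) and $H'(x)\ge-\frac12e^{-x}$ show that the coefficient in brackets is at least $\frac14e^{-T_2}-o(1)>0$. For $k\ge K$, the coefficients are geometric.

By Lemmas 1 and 2, $G'=\alpha e^{xQ}q$ with $\alpha\ge0$, for a block diagonal subgenerator $Q$ that does not depend on $F$. Since $G'$ integrates to one, $\alpha$ is a probability vector.

It remains to count the phases. In the acyclic construction, their number is

$$K+1=(1+O(\eta))\frac{T^2\Omega^2}{2L}.$$

In the general construction, $K=O(\eta^2)T^2\Omega^2/L$, and the number of phases is at most

$$K+1+\sum_{j=1}^J\Big(\frac{\pi\omega_j}{\gamma-1}+5\Big)=(1+O(\eta))\frac{T^2\Omega^2}{4L}.$$

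This completes the proof of Theorem 1. ∎
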